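\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cs}{\mathbf{C}}
\newcommand{\Gs}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\php}{\mathrm{PHP}}
\newcommand{\csp}{\mathrm{CSP}}
\newcommand{\Lf}{\mathit{Left}}
\newcommand{\Rt}{\mathit{Right}}
\newcommand{\Bt}{\mathit{Bottom}}
\newcommand{\Tp}{\mathit{Top}}
\newcommand{\ntime}{\textsc{NTime}}
\newcommand{\exptime}{\textsc{ExpTime}\xspace}
\newcommand{\nexptime}{\textsc{NExpTime}\xspace}

\begin{document}

\title{No dichotomy for the product homomorphism problem\\ with a fixed target}
\author{Claude}
\date{Autonomous unpublished manuscript}
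\maketitle

Fix a finite relational structure $\B$. The \emph{product homomorphism problem with target $\B$}, written $\php(\B)$, is to decide for given finite structures $\A_1,\dots,\A_r$ whether there is a homomorphism $\A_1\times\dots\times\A_r\to\B$. When the target is part of the input, the problem is \nexptime-complete by the work of Willard~\cite{Willard10}, and ten Cate and Dalmau showed that it remains so for digraphs~\cite{CD12,CD15}. When there is only one factor, it is the constraint satisfaction problem $\csp(\B)$, which is either in P or NP-complete, according to a decidable criterion~\cite{Bulatov17,Zhuk20}. In the first case $\php(\B)$ is in \exptime. One may therefore hope that the dichotomy reappears one exponential higher, or at least that the targets fall into a few recognizable complexity classes. In this note we show that, already for digraphs, infinitely many complexities occur, and that the complexity of $\php(\B)$ cannot be computed from~$\B$.

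Call a function $g$ on the positive integers \emph{admissible} if it is nondecreasing, $g(n)\in\{1,\dots,n\}$, and $g(n)$ can be computed in time polynomial in $n$. Let
\[
\N_g=\bigcup_{c\ge1}\ntime\big(n^{c\cdot g(n^c)}\big).
\]
This class is NP for $g(n)=1$ and \nexptime for $g(n)=n$. For $g(n)$ of order $\log^d n$ it is $\ntime(2^{O(\log^{d+1}n)})$. A digraph $\B$ is \emph{multiplicative} if, for all digraphs $\Gs$ and $\Gs'$, $\Gs\times\Gs'\to\B$ implies $\Gs\to\B$ or $\Gs'\to\B$. Unless we say otherwise, hardness and equivalence refer to polynomial-time many-one reductions, denoted by $\le$. Our main result is the following.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item For every admissible $g$ there is a digraph $\B$ such that $\php(\B)$ is $\N_g$-hard and is solvable in polynomial time with an oracle from $\N_g$.
\item There are digraphs $\B_1,\B_2,\dots$ for which the problems $\php(\B_i)$ are pairwise inequivalent. If \exptime $\ne$ \nexptime, they can be chosen so that none of these problems is in \exptime and none is \nexptime-complete.
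\item From a Turing machine $M$ one can compute a digraph $\B$ with the following property. If $M$ does not halt on the empty input, then $\B$ is multiplicative and $\php(\B)$ is \textup{NP}-complete. If $M$ halts, then $\B$ is not multiplicative and $\php(\B)$ is \nexptime-complete.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}.1, the complete problems of each class $\N_g$ are polynomial-time Turing equivalent to some $\php(\B)$. For ordinary constraint satisfaction, such a variety of complexities requires infinite targets~\cite{BG08}. Here the targets are finite, and all of them have an NP-complete CSP.

Since NP $\ne$ \nexptime, Theorem~\ref{thm:main}.3 shows unconditionally that it is undecidable whether $\php(\B)$ is in NP, and whether it is \nexptime-hard. It also shows that the multiplicative digraphs have no decidable characterization. The problem of characterizing them goes back to \cite{NP78,HHMN88}; see \cite[Question~8]{DMSS26} for a recent statement and a survey of settled cases. (We do not consider the different notion of multiplicativity in which the factors must be undirected.)

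All three parts rest on one construction: a target that limits how many factors can be of use to a homomorphism. Roughly, if a product of connected factors of size $n$ maps to the target, then so does the product of at most $g(n)$ of them, while $g(n)$ factors of polynomial size can still encode an arbitrary computation of length $n^{g(n)}$. Section~\ref{sec:limit} builds such a target for a special class of factors. Section~\ref{sec:digraphs} removes the restriction on the factors and passes to digraphs. Sections~\ref{sec:one}--\ref{sec:three} prove Theorem~\ref{thm:main}.

We end with an application to fitting conjunctive queries to examples. There the oracle disappears: with a suitable fixed set of negative examples, the fitting problem is complete for $\mathrm{co}\N_g$.

\section{Limiting the number of factors}\label{sec:limit}

From now on, structures are finite, possibly empty, and have only unary and binary relations. A structure is \emph{reflexive} if all its binary relations are. Components are taken with respect to the union of the binary relations, ignoring directions. In a product of reflexive structures, one coordinate can move while the others rest. In particular, a product of connected reflexive structures is connected. A \emph{marked graph} has one binary relation $F$, which is reflexive and symmetric, and some unary relations, called \emph{marks}.

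A \emph{tiling system} $T$ consists of a finite set of tiles, horizontal and vertical compatibility relations, four sets of tiles $\Lf,\Rt,\Bt,\Tp$, and a set of \emph{counted} tiles. A \emph{rectangle} is a map $\rho$ from some grid $[0,a]\times[0,a']$ to the tiles that respects compatibility and sends each of the four borders into the set named after it. Its \emph{size} is $\max(a,a')$. Its \emph{weight} is the number of $j\in[1,a]$ such that $\rho(j,0)$ is counted. Define
\[
\kappa(m)=\max\{k\mid k=1,\text{ or some rectangle of size}\le m\text{ has weight}\ge3(k-1)\}.
\]

Fix $T$ and a marked graph $\Ps$. The schema $\tau$ has binary symbols $S,H,V,E,F$. Its unary symbols are $\Lf,\Rt,\Bt,\Tp,U_0,U_1$ and the marks of $\Ps$. For $n\ge1$, the \emph{ruler} $\Z_n$ is the reflexive $\tau$-structure with elements $s_i,h_i,v_i$ for $0\le i\le n$ and the following further facts. We call $i$ the \emph{index} of these elements.
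\begin{itemize}
\item $(s_i,s_{i+1})\in S$, $(h_i,h_{i+1})\in H$ and $(v_i,v_{i+1})\in V$ for $i<n$. These three paths are the $S$-, $H$- and $V$-\emph{tracks}.
\item $E$ relates any two elements whose indices are congruent modulo $n$.
\item Every $h_i$ is in $\Bt$ and $\Tp$, and every $v_i$ is in $\Lf$ and $\Rt$. Moreover, $h_0\in\Lf$, $h_n\in\Rt$, $v_0\in\Bt$ and $v_n\in\Tp$.
\item $s_0$ is in every unary relation except $U_1$, and $s_n\in U_1$.
\end{itemize}
For a marked graph $\A$ over the schema of $\Ps$, let $\A+\Z_n$ be the connected reflexive $\tau$-structure obtained from the disjoint union as follows. The elements of $\A$ receive all loops, are put into $U_0$ and $U_1$, and are given index $0$. The relation $E$ is again congruence of indices modulo $n$.

\begin{lemma}\label{lem:core}
From $T$ and $\Ps$ one can compute a $\tau$-structure $\J$ with the following properties.
\begin{enumerate}
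\item[(a)] Let $\A_1,\dots,\A_r$ be connected reflexive $\tau$-structures with $\Z_n\to\A_i$ for all $i$. If $\prod_i\A_i\to\J$, then some product of at least one and at most $\kappa(n)$ of the $\A_i$ maps to $\J$.
\item[(b)] Let $1\le k\le\kappa(m)$ and $n=6k(m+1)$. For all marked graphs $\A_1,\dots,\A_k$ over the schema of $\Ps$, we have $\prod_i\A_i\to\Ps$ if and only if $\prod_i(\A_i+\Z_n)\to\J$.
\end{enumerate}
\end{lemma}

The idea is as follows. The $S$-track, closed up by $E$, is a cycle, and a homomorphism to $\J$ winds it around a directed triangle. A factor whose cycle does not wind can be dropped. If $k\ge2$ cycles wind, then the other two tracks span a grid that has to contain a rectangle of weight at least $3(k-1)$. That the winding number of a cycle in one factor is independent of the other coordinates is an idea from the proofs of multiplicativity in \cite{ES85,HHMN88,Wrochna17}.

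\begin{proof}
A \emph{tile with parities} is a triple $(t,\mu,\nu)$, where $t$ is a tile and $\mu,\nu\in\mathbb Z_2$. Its \emph{horizontal successors} are the triples $(t',\mu+1,\nu)$ with $(t,t')$ horizontally compatible. Its \emph{vertical successors} are the triples $(t',\mu,\nu+1)$ with $(t,t')$ vertically compatible. The elements of $\J$ are all tuples $(c,\pi,\lambda,\beta)$ in which
\begin{itemize}
\item $c\in\mathbb Z_3$ and $\beta\in\{0,1\}$;
\item $\pi$ is an element of $\Ps$ or one of two new symbols $*_0,*_1$;
\item $\lambda$ is a tile with parities or one of two new symbols $\bot_H,\bot_V$.
\end{itemize}
A pair $\big((c,\pi,\lambda,\beta),(c',\pi',\lambda',\beta')\big)$ can belong to a binary relation only if $c'\in\{c,c+1\}$. It \emph{ticks} if $c'=c+1$. The further conditions are these.
\begin{itemize}
\item[$S$:] The pair ticks, or $\pi'=\pi$.
\item[$E$:] The pair does not tick.
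\item[$F$:] The pair does not tick, and $\pi'=\pi$ or $(\pi,\pi')\in F^{\Ps}$.
\item[$V$:] $\lambda'$ is $\lambda$ or a vertical successor of $\lambda$. If the pair ticks, then $\lambda\ne\bot_V$.
\item[$H$:] $\lambda'$ is $\lambda$ or a horizontal successor of $\lambda$. If the pair ticks, then $\lambda\ne\bot_H$. If it ticks, $\beta=1$ and $\lambda\ne\bot_V$, then $\lambda'\ne\lambda$ and the tile of $\lambda'$ is counted.
\end{itemize}
An element is in $U_i$ if $\pi$ belongs to $\Ps$ or is $*_i$. It has a mark of $\Ps$ if $\pi$ has that mark or is $*_0$. It is in one of the four border relations if $\lambda\in\{\bot_H,\bot_V\}$ or the tile of $\lambda$ is in the set of that name. For $\Bt$ we require in addition that $\beta=1$.

\medskip\noindent\textbf{Proof of (a).}
Take a minimal nonempty set of factors whose product maps to $\J$, say $\A_1,\dots,\A_k$, and let $f$ be the homomorphism. We may assume $k\ge2$. Fix homomorphisms $\Z_n\to\A_i$, and denote the images of $s_j,h_j,v_j$ by the same names. Through $f$, each element of the product has values $c,\pi,\lambda,\beta$, and each edge (a pair in some binary relation) does or does not tick. The endpoints of a directed walk determine its number of ticks modulo $3$. Hence:
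\begin{equation}\label{eq:square}
\text{directed walks of length at most $2$ with the same endpoints have equally many ticks.}
\end{equation}

Fix $i$, and write elements of the product as $(\mathbf x,z)$, with $z$ in $\A_i$ and $\mathbf x$ in the product of the other factors. Let $w_i(\mathbf x)$ be the number of ticks on the $S$-walk $(\mathbf x,s_0),\dots,(\mathbf x,s_n)$.

\begin{trivlist}
\item \textbf{Claim:} $w_i(\mathbf x)$ does not depend on $\mathbf x$, and is at least $3$.
\end{trivlist}

The ends of the walk are $E$-related, so they have the same $c$, and $3$ divides $w_i(\mathbf x)$. Let $(\mathbf x,\mathbf y)$ be an edge. By reflexivity, so is $((\mathbf x,s_j),(\mathbf y,s_j))$ for every $j$. Let $\delta_j$ be $1$ if this edge ticks, and $0$ otherwise. Applying \eqref{eq:square} to $n$ consecutive squares gives $w_i(\mathbf x)+\delta_n=\delta_0+w_i(\mathbf y)$. Replacing $s_0$ by $s_n$ does not change $c$, so $\delta_0=\delta_n$. As the product of the other factors is connected, $w_i$ is constant.

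Suppose that $w_i=0$. Then $(\mathbf x,s_0)$ and $(\mathbf x,s_n)$ have the same $\pi$, for every $\mathbf x$. Consider the map $\mathbf x\mapsto f(\mathbf x,s_0)$. It preserves the binary relations, by reflexivity. It preserves the unary relations other than $U_1$, because they contain $s_0$. It preserves $U_1$, because $s_n\in U_1$ and membership in $U_1^{\J}$ depends only on $\pi$. So $\A_i$ can be dropped, contrary to minimality. This proves the claim.

Now consider the elements $p(i,j)=(h_i,\dots,h_i,v_j)$ for $0\le i,j\le n$. They form a grid whose rows are $H$-walks, whose columns are $V$-walks, and whose borders lie in the respective border relations. The element $p(i,j)$ is $E$-related to $(s_i,\dots,s_i,s_j)$, and so has the same $c$. Thus the left column has $w_k\ge3$ ticks, and the bottom row has as many ticks as the $S$-walk that advances the first $k-1$ coordinates simultaneously from $s_0$ to $s_n$. By \eqref{eq:square}, this number does not change if we split a step that advances several coordinates into two steps, or exchange consecutive steps that advance different coordinates. We may therefore advance the coordinates one after the other. So the bottom row has $w_1+\dots+w_{k-1}\ge3(k-1)$ ticks.

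If $\lambda$ were $\bot_H$ or $\bot_V$ anywhere on the grid, it would be constant on the grid. This is impossible, since both the bottom row and the left column contain a tick. So the grid carries tiles with parities. The parity $\mu$ at $p(i,j)$ depends only on $i$, and $\nu$ only on $j$. Two consecutive columns carry the same triples if they have the same $\mu$, and are horizontally compatible otherwise. The analogous statement holds for rows. Deleting each column that has the same $\mu$ as its predecessor, and each row that has the same $\nu$ as its predecessor, leaves a rectangle of size at most $n$. On the bottom row $\beta=1$, so every tick there enters a column that is kept and whose bottom tile is counted. The rectangle therefore has weight at least $3(k-1)$, and $k\le\kappa(n)$.

\medskip\noindent\textbf{Proof of (b).}
Suppose that $\prod_i(\A_i+\Z_n)\to\J$. The elements of $\prod_i\A_i$ lie in both $U_0$ and $U_1$, so their values $\pi$ belong to $\Ps$. These values form a homomorphism to $\Ps$.

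Conversely, let $\varphi:\prod_i\A_i\to\Ps$ be a homomorphism. Put $d=k(m+1)$, so that $n=6d$. If $k\ge2$, take a rectangle $\rho$ on $[0,a]\times[0,a']$, with $a,a'\le m$, of weight at least $3(k-1)$. We first stretch it. For each $\alpha\in[1,k-1]$, choose columns $1\le j_1<\dots<j_{3\alpha}\le a$ whose bottom tiles are counted. For $1\le j\le a$ let
\[
\theta_j=\begin{cases}
kj&\text{if }j<j_1,\\
(2\ell-1)d+k(j-j_\ell)&\text{if $\ell$ is the largest number with }j_\ell\le j.
\end{cases}
\]
These numbers lie in $(0,\alpha n]$, and $\theta_{j+1}\ge\theta_j+k$. Every odd multiple of $d$ in $(0,\alpha n]$ is one of the $\theta_{j_\ell}$. Put
\[
\mathrm{col}_\alpha(\xi)=|\{j\mid\theta_j\le\xi\}|,\qquad
\mathrm{row}(\xi)=\min(\lfloor\xi/k\rfloor,a').
\]
Both functions vanish at $0$ and increase by at most $1$ when $\xi$ increases by at most $k$. Also $\mathrm{col}_\alpha(\alpha n)=a$, and $\mathrm{row}(\xi)=a'$ for $\xi\ge n$.

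Let $\mathbf x$ be an element of $\prod_i(\A_i+\Z_n)$, and let $\Sigma$ be the sum of the indices of its coordinates. Let $\alpha$ be the number of its coordinates on the $H$-track, and $\xi$ the sum of their indices. Define $\alpha'$ and $\xi'$ likewise for the $V$-track. We map $\mathbf x$ to $(c,\pi,\lambda,\beta)$, where:
\begin{itemize}
\item $c=\lfloor(\Sigma+d)/(2d)\rfloor\bmod3$.
\item $\pi=\varphi(\mathbf x)$ if $\mathbf x$ belongs to $\prod_i\A_i$. Otherwise $\pi=*_0$ if $\Sigma<d$, and $\pi=*_1$ if $\Sigma\ge d$.
\item $\lambda=\bot_H$ if $\alpha=0$, and $\lambda=\bot_V$ if $\alpha>0=\alpha'$. Otherwise $1\le\alpha\le k-1$, and we put $\lambda=(\rho(j,j'),\,j\bmod2,\,j'\bmod2)$, with $j=\mathrm{col}_\alpha(\xi)$ and $j'=\mathrm{row}(\xi')$.
\item $\beta=1$ if and only if $\mathbf x\in\Bt$.
\end{itemize}

We check the binary relations. An $E$-edge changes $\Sigma$ by a multiple of $6d$, and so preserves $c$. An $F$-edge preserves $\Sigma$, and it either lies in $\prod_i\A_i$ or preserves $\pi$. An edge in $S$, $H$ or $V$ preserves $\alpha$ and $\alpha'$ and increases $\Sigma$ by at most $k$. It ticks if $\Sigma$ passes from below an odd multiple of $d$ to at least that multiple, and otherwise it preserves $c$. In particular, an $S$-edge that does not tick preserves $\pi$. A $V$-edge preserves $\xi$, increases $\xi'$ by at most $k$, and is a loop if $\alpha'=0$. It therefore satisfies the condition for $V$. Symmetrically, an $H$-edge satisfies the first two conditions for $H$. For the third, suppose that it ticks, that it starts in $\Bt$, and that $\alpha,\alpha'>0$. Then $\Sigma=\xi$ at both ends. So $\xi$ passes some $\theta_{j_\ell}$, and $\mathrm{col}_\alpha$ moves from $j_\ell-1$ to $j_\ell$ in row $0$, as required.

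We turn to the unary relations. In $\Lf$, $\Rt$, $\Bt$ and $\Tp$ we have $\xi=0$, $\xi=\alpha n$, $\xi'=0$ and $\xi'=\alpha'n$, respectively. So the tile, if there is one, comes from the correct border of $\rho$. The other unary relations are clearly preserved on $\prod_i\A_i$. Outside $\prod_i\A_i$, an element that has a mark or lies in $U_0$ has $\Sigma=0$, and hence $\pi=*_0$. An element of $U_1$ outside $\prod_i\A_i$ has $\Sigma\ge n$, and hence $\pi=*_1$.
\end{proof}

\section{Passing to digraphs}\label{sec:digraphs}

Lemma~\ref{lem:core}(a) requires reflexive factors that contain rulers. We now extract such structures from arbitrary digraphs, in a way that commutes with products and can be absorbed into the target.

A \emph{path expression} is a regular expression whose letters are binary symbols, their converses, and unary symbols. It defines a binary relation in the usual way, a unary symbol standing for the identity on its extension. An \emph{interpretation step} defines a new structure from a given one by means of one path expression for the domain and one for each new relation. For the domain and the unary relations we take the projection to the first coordinate, and all relations are restricted to the new domain. An \emph{interpretation} is a composition of such steps. A fixed interpretation can be evaluated in polynomial time.

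The next lemma is a variant of the constraint templates for regular path queries in \cite{CGLV00}, and of the right adjoints in \cite{FT15,DKO23}. We include the short proof.

\begin{lemma}\label{lem:adjoint}
From an interpretation $\Gamma$ and a structure $\J$ one can compute a structure $\B$ such that, for all $\X$, we have $\X\to\B$ if and only if $\Gamma(\X)\to\J$.
\end{lemma}

\begin{proof}
It suffices to treat one step. Let $D$ be the domain of $\J$ together with a new element $*$. To each expression $e$ of the step we assign a relation $C_e\subseteq D^2$. For the domain, $C_e=(D\setminus\{*\})\times D$. For a unary symbol $R$, $C_e=(R^{\J}\cup\{*\})\times D$. For a binary symbol $R$, it consists of $R^{\J}$ and all pairs that contain $*$. Then $\Gamma(\X)\to\J$ if and only if some map $h$ from $\X$ to $D$ sends $e^{\X}$ into $C_e$ for every $e$.

Take finite automata for the expressions, with disjoint sets of states and no empty transitions. An element of $\B$ is a pair $(j,Y)$, where $j\in D$ and $Y$ assigns a subset of $D$ to each state. We require that $j\in Y(q)$ for initial states $q$, and that $Y(q)\times\{j\}\subseteq C_e$ for final states $q$ of the automaton for $e$. The element is in a unary relation $R$ if $Y(q)\subseteq Y(q')$ for all transitions $(q,R,q')$. A pair $((j,Y),(j',Y'))$ is in a binary relation $R$ if $Y(q)\subseteq Y'(q')$ for all transitions $(q,R,q')$, and $Y'(q)\subseteq Y(q')$ for all transitions $(q,R^{-1},q')$.

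Let $x\mapsto(h(x),Y_x)$ be a homomorphism $\X\to\B$. By induction, $h(x)\in Y_y(q)$ whenever a walk from $x$ to $y$ takes an automaton from an initial state to $q$. So $h$ is as required. Conversely, given $h$, let $Y_y(q)$ be the set of values $h(x)$ for which there is such a walk. Then $y\mapsto(h(y),Y_y)$ is a homomorphism to $\B$.
\end{proof}

\begin{lemma}\label{lem:gamma}
From the schema $\tau$ one can compute an interpretation $\Gamma$ that takes digraphs to reflexive $\tau$-structures and has the following properties.
\begin{enumerate}
\item[(i)] $\Gamma(\Gs\times\Gs')=\Gamma(\Gs)\times\Gamma(\Gs')$ for all digraphs $\Gs$ and $\Gs'$.
\item[(ii)] If $\Gs$ has at most $n$ vertices, then $\Z_n$ maps to every component of $\Gamma(\Gs)$.
\item[(iii)] Given $\A+\Z_n$, one can construct in polynomial time a digraph $\Gs$ with $\Gamma(\Gs)=\A+\Z_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
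We define $\Gamma$ in three stages.

\medskip\noindent\textbf{Stage 1: from digraphs to marked graphs.}
The marks are the unary symbols of $\tau$ and eight \emph{auxiliary} marks $[S],[H],[V],[E],[F],[0],[1],[2]$. Number all marks from $1$ to $p$. We encode them by oriented paths, in the manner of \cite{FV98,BDJN15}. Let $a$ denote the arc relation. For $I\subseteq\{1,\dots,p\}$ put
\[
e_I=a\,u_1\,a\,u_2\cdots a\,u_p\,a,\qquad\text{where }u_i=\begin{cases}a&\text{if }i\in I,\\ a\,a^{-1}a&\text{otherwise.}\end{cases}
\]
Define the domain by $e_\emptyset$, the $i$th mark by $e_{\{i\}}$, and adjacency by $a\,a^{-1}$. The result is a marked graph.

Every marked graph $\X$ arises in this way, from a digraph that can be built in polynomial time. For any two distinct adjacent vertices, add a common out-neighbour. To each vertex $x$ attach an oriented path of shape $e_{I(x)}$, where $I(x)$ is its set of marks. This digraph has levels $0,\dots,2p+1$, arcs go up one level, and level $0$ is the domain of $\X$. A walk of shape $e_I$ has to start at some $x$ on level $0$, and it never returns to that level. So it stays on the path attached to $x$. The path $e_I$ folds onto $e_{I(x)}$ if $I\subseteq I(x)$. Conversely, for $i\in I$ the walk has three consecutive forward arcs from level $2i-2$ to level $2i+1$, and these exist only if $i\in I(x)$. So we recover exactly $\X$.

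\medskip\noindent\textbf{Stage 2: from marked graphs to reflexive structures.}
A vertex is \emph{live} if it has all auxiliary marks. The new domain is the set of live vertices, and the unary relations of $\tau$ are inherited. For live $u,u'$ we define the binary relations through walks from $u$ to $u'$, which may use loops.
\begin{itemize}
\item For $R\in\{S,H,V\}$, $(u,u')\in R$ if some such walk has six inner vertices, marked $[R]$, $[0]$, $[1]$, $[2]$, $[0]$, $[R]$ in this order.
\item $(u,u')\in F$ if some such walk has one inner vertex, marked $[F]$.
\item $(u,u')\in E_1$ if some such walk has three inner vertices, the middle one marked $[0]$.
\item $(u,u')\in E_2$ if all vertices of some such walk are marked $[E]$.
\item $E$ is the transitive closure of $E_1\cup E_2$.
\end{itemize}
All these relations are reflexive on the live vertices, and $E$ is an equivalence relation.

We also record a unary relation that detects rulers. Let $z$ be an element on the $R$-track of $\Z_2$. A vertex $x$ \emph{supplies} $z$ if there is a walk $x,y,z'$ in which $y$ is marked $[R]$, and $z'$ is live and belongs to every unary relation to which $z$ belongs. For $z\in\{s_0,s_2\}$ we require that $y$ be marked $[E]$ as well. A \emph{hub} is a vertex that is marked $[0]$ and $[E]$, has a neighbour marked $[1]$, $[2]$ and $[E]$, and supplies $s_1,h_1,v_1$. A hub is \emph{initial} if it supplies $s_0,h_0,v_0$, and \emph{final} if it supplies $s_2,h_2,v_2$. A hub $x'$ \emph{follows} a hub $x$ if there is a walk $x,y,y',x'$ with $y$ marked $[1]$ and $[E]$, and $y'$ marked $[2]$ and $[E]$. Note that every hub follows itself. A \emph{seed} is a live vertex at distance at most $2$ from an initial hub from which a final hub can be reached under the relation ``follows''. Each of these notions is defined by path expressions from the preceding ones.

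\medskip\noindent\textbf{Stage 3.}
Keep only the components that contain a seed, and forget the seeds.

\medskip
We prove (i). Definitions that commute with products are closed under composition, converse, projection, and intersection of unary relations. They are also closed under the following operation: given a set $D$ and reflexive relations $R_1,\dots,R_\ell$ on $D$, take the transitive closure of their union. Indeed, a walk in a product projects to walks in the factors. Conversely, walks in the two factors can be performed one after the other, with the other coordinate resting. Our definitions use union and iteration only in this way. They occur in $E_2$, where $D$ is the set of vertices marked $[E]$; in $E$ and in Stage~3, where $D$ is the set of live vertices; and in the definition of seeds, where $D$ is the set of hubs.

For (ii), take a seed in the given component and a sequence of hubs that witnesses it. Since hubs follow themselves, we may assume that the sequence is $x_0,\dots,x_n$. Map $s_i,h_i,v_i$ to the live vertices which witness that $x_i$ is initial (if $i=0$), final (if $i=n$), or a hub (otherwise). This preserves $S,H,V,F$ and the unary relations. The three vertices chosen at $x_i$ are $E_1$-related, and the images of $s_0$ and $s_n$ are $E_2$-related, so $E$ is preserved too. The seed is $E_1$-related to the image of $s_0$. Hence the ruler is mapped into the given component.

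For (iii), it suffices by Stage~1 to construct a marked graph. Start with the elements of $\A+\Z_n$, with their unary relations and all auxiliary marks. Add the following, together with all loops:
\begin{itemize}
\item a path $y_0,\dots,y_{3n}$, with $y_j$ marked $[j\bmod3]$ and $[E]$;
\item for each $i$, a pendant neighbour of $y_{3i}$ marked $[1]$, $[2]$ and $[E]$;
\item for each $R$ and $i$, a \emph{link} vertex marked $[R]$, adjacent to $y_{3i}$ and to the element of index $i$ on the $R$-track, where the links of $s_0$ and $s_n$ are also marked $[E]$;
\item for any two distinct adjacent elements of $\A$, a common neighbour marked $[F]$;
\item one unmarked vertex adjacent to $s_0$ and to all elements of $\A$.
\end{itemize}
The live vertices are the elements of $\A+\Z_n$. No two distinct ones are adjacent, and none is adjacent to an added vertex marked $[0]$, $[1]$ or $[2]$.

Consider a walk that witnesses $(u,u')\in R$, where $R\in\{S,H,V\}$. Its four middle vertices are either all the same live vertex or all added vertices. In the first case $u=u'$, because a link has only one live neighbour. In the second case they lead from some $y_{3i}$ to $y_{3i+3}$, or through the pendant neighbour back to $y_{3i}$. So $R$ consists of the loops and the edges of the $R$-track. The relation $F$ is clearly correct. Apart from loops, $E_1$ relates exactly the pairs within a set $\{s_i,h_i,v_i\}$ and the pairs within the set formed by $s_0$ and $\A$, while $E_2$ relates only $s_0$ and $s_n$. So $E$ is congruence of indices modulo $n$. Finally, $s_0$ is a seed and $\A+\Z_n$ is connected, so Stage~3 removes nothing.
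\end{proof}

\section{Proof of Theorem~\ref{thm:main}.1}\label{sec:one}

We place $\php(\B)$ between two problems $K_g$ and $W_g$.

For the lower bound, fix a set $\Theta$ of tiles, with horizontal and vertical compatibility relations, that simulates a universal nondeterministic Turing machine in the standard way. An instance of $K$ consists of integers $1\le k\le m$, with $m\ge2$, and tiles $t_0,\dots,t_{m-1}\in\Theta$. It is positive if the square of side $m^k$ has a tiling whose first row begins with $t_0,\dots,t_{m-1}$. Let $K_g$ be the set of positive instances with $k\le g(m)$.

The problem $K_g$ is $\N_g$-complete. Membership is clear. For hardness, take a machine that runs in time $n^{c\cdot g(n^c)}$. Its acceptance of an input of length $n$ is expressed by the existence of a tiling, with a prefix that encodes the machine and the input, of any square whose side is at least a fixed power of this time bound. Pad the prefix with blanks to length $m=n^{c'}$, for a large enough constant $c'\ge c$, and take $k=g(m)$.

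The next lemma adapts the decomposition of the successor relation in \cite{Willard10,CD12}. We need the target to be fixed and the number of factors to be exactly $k$.

\begin{lemma}\label{lem:payload}
There is a marked graph $\Ps$ such that, from an instance of $K$ with parameters $k$ and $m$, one can construct in polynomial time $k$ marked graphs whose product maps to $\Ps$ if and only if the instance is positive.
\end{lemma}

\begin{proof}
Write both coordinates of a position in base $m$, least significant digit first. The $i$th factor has a \emph{cell} for each pair $(x,y)\in[0,m-1]^2$ of $i$th digits. Call a binary relation on positions \emph{decomposable} if it is a product of $k$ binary relations on cells. The horizontal successor relation is a union of $k$ decomposable relations. In the $j$th of them, the digit $x$ goes from $m-1$ to $0$ in the factors $i<j$, increases by $1$ in factor $j$, and is unchanged in the factors $i>j$, while $y$ is always unchanged. The vertical successor relation decomposes in the same way. For each $j<m$, the loop at position $(j,0)$ is decomposable too.

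List these relations as $Q_1,\dots,Q_{2k+m}$. A solution of the instance is a map from positions to $\Theta$ that sends each $Q_j$ into a prescribed relation $C_j\subseteq\Theta^2$. Each $C_j$ belongs to a fixed finite set $\mathcal R$, which consists of the two compatibility relations and the relations $\{(t,t)\}$.

We use a mark $\mathit{cell}$ for the cells, and marks $C^0,C^1,C^2$ for each $C\in\mathcal R$. For each $j$ and each pair $(u,u')$ in the $i$th factor of $Q_j$, add to the $i$th marked graph a new path from $u$ to $u'$. It has $3j$ inner vertices, marked $C_j^0,C_j^1,C_j^2,C_j^0,\dots,C_j^2$ in this order. Add all loops. Consider the interpretation whose domain is the set of cells and which defines, for each $C\in\mathcal R$, the relation
\[
\mathit{cell}\ (F\,C^0\,F\,C^1\,F\,C^2)^+\,F\ \mathit{cell}.
\]
In a factor, a matching walk with $j$ repetitions has to traverse one of the paths added for $Q_j$ in the forward direction, and then $C_j=C$. A matching walk in the product is a tuple of matching walks with the same number of repetitions. So the relation defined in the product is the union of the $Q_j$ with $C_j=C$.

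Apply Lemma~\ref{lem:adjoint} to this interpretation and the structure $(\Theta,(C)_{C\in\mathcal R})$. In the resulting structure, keep only the elements with loops and the symmetric part of $F$. This gives a marked graph $\Ps$, and it does not affect homomorphisms from marked graphs.
\end{proof}

For the upper bound, an instance of $W$ consists of integers $1\le k\le m$ in unary and structures $\A_1,\dots,\A_r,\J$ over a common schema, with a description of total length at most $m$. A \emph{selection} is a nonempty set of at most $k$ components, taken from distinct $\A_i$. It is \emph{good} if its product maps to $\J$. The instance is positive if every choice of one component from each $\A_i$ includes a good selection. Let $W_g$ be the set of positive instances with $k\le g(m)$.

\begin{lemma}\label{lem:census}
For admissible $g$, the problem $W_g$ is solvable in polynomial time with $O(k\log m)$ queries to an oracle from $\N_g$.
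\end{lemma}

\begin{proof}
We use the census technique (see \cite{Hemachandra89}). There are at most $(m+1)^k$ selections, and each has a product with at most $m^k$ elements. So, given $\nu$ in binary, the existence of $\nu$ distinct good selections can be verified in nondeterministic time $m^{O(k)}$. Find the exact number $\nu$ of good selections by binary search. Then ask whether there are $\nu$ distinct good selections and a choice of components that includes none of them. This can be verified within the same time bound, and it holds exactly when the instance is negative.
\end{proof}

Let $T$ be a tiling system. Take $\Ps$ from Lemma~\ref{lem:payload}, $\J$ from Lemma~\ref{lem:core} and $\Gamma$ from Lemma~\ref{lem:gamma}. Let $\B_T$ be the digraph that Lemma~\ref{lem:adjoint} provides for $\Gamma$ and $\J$. It is computable from $T$, and by Lemma~\ref{lem:gamma}(i),
\begin{equation}\label{eq:transfer}
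\textstyle\prod_i\Gs_i\to\B_T\quad\text{if and only if}\quad\prod_i\Gamma(\Gs_i)\to\J.
\end{equation}

\begin{lemma}\label{lem:sandwich}
Let $g$ be admissible.
\begin{enumerate}
\item[(a)] If $\kappa(m)\le g(m)$ for all $m$, then $\php(\B_T)\le W_g$.
\item[(b)] If there is a polynomial $q$ with $\kappa(q(m))\ge g(m)$ for all $m$, then $K_g\le\php(\B_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given digraphs $\Gs_i$, form the instance of $W$ with structures $\Gamma(\Gs_i)$ and $\J$. Take $m$ large enough to bound both their description and the number of vertices of each $\Gs_i$, and let $k=g(m)$. The product $\prod_i\Gamma(\Gs_i)$ is the disjoint union, over all choices of components, of the products of the chosen components. By Lemmas~\ref{lem:gamma}(ii) and~\ref{lem:core}(a), such a product maps to $\J$ only if the choice includes a good selection. The converse holds because a product projects to its subproducts. Now apply \eqref{eq:transfer}.

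(b) The condition $k\le g(m)$ can be tested in polynomial time. Given an instance of $K$ that satisfies it, construct $\A_1,\dots,\A_k$ as in Lemma~\ref{lem:payload}, and put $n=6k(q(m)+1)$. By Lemma~\ref{lem:gamma}(iii), construct digraphs $\Gs_i$ with $\Gamma(\Gs_i)=\A_i+\Z_n$. By Lemma~\ref{lem:core}(b) and \eqref{eq:transfer}, their product maps to $\B_T$ if and only if the instance is positive.
\end{proof}

For $k=1$ the last reduction works for every $T$ and produces a single digraph. So $\csp(\B_T)$ is always NP-complete.

It remains to choose $T$. The standard encoding of computations by tiles turns a deterministic Turing machine into a tiling system whose rectangles are the space-time diagrams of its halting runs on inputs $1^w$, possibly padded. We let the counted tiles be those for the input symbols in the bottom row. Then:
\begin{itemize}
\item if there is a rectangle of weight $w$ and size $m$, the machine halts on $1^w$ within $m$ steps;
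\item if the machine halts on $1^w$ in $t$ steps, there is a rectangle of weight $w$ and size $O(w+t+1)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
Consider the machine that, on input $1^w$, computes $g(1),g(2),\dots$ and halts at the first $n$ with $3(g(n)-1)\ge w$. If it halts at $n$, it has made at least $n$ steps. Let $T$ be its tiling system.

Suppose that $\kappa(m)=k\ge2$. Then the machine halts within $m$ steps on some $1^w$ with $w\ge3(k-1)$. So $g(n)\ge k$ for some $n\le m$. This shows that $\kappa(m)\le g(m)$ for all $m$. In the other direction, for $w=3(g(m)-1)$ the machine halts in time polynomial in $m$. So $\kappa(q(m))\ge g(m)$ for some polynomial $q$. By Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:sandwich}
K_g\le\php(\B_T)\le W_g.
\end{equation}
Since $K_g$ is $\N_g$-hard, Lemma~\ref{lem:census} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.2}\label{sec:two}

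\begin{proof}
Let $\mathrm{P}^{\mathrm{NP}[\log]}$ be the class of problems solvable in polynomial time with $O(\log n)$ queries to an NP oracle. It is known unconditionally that this class does not contain \nexptime~\cite{Mocas96}. For the first assertion let $\mathcal C=\mathrm{P}^{\mathrm{NP}[\log]}$. For the second, assume \exptime $\ne$ \nexptime and let $\mathcal C$ be \exptime. In both cases $\mathcal C$ is closed under reductions and finite variations, its members are decided by an effective list of total machines, and it does not contain $K_{g_0}$ for $g_0(n)=n$. By Lemma~\ref{lem:census}, it contains $W_g$ for every bounded admissible $g$.

\begin{trivlist}
\item \textbf{Claim:} if $g$ is admissible and $K_g\notin\mathcal C$, then there is an admissible $g'$, with $g'(n)\le g(n)$ for all $n$, such that $K_{g'}\notin\mathcal C$ and $K_g\not\le W_{g'}$.
\end{trivlist}

We use Ladner's delayed diagonalization~\cite{Ladner75}. Requirement $2e$ says that the $e$th machine for $\mathcal C$ does not decide $K_{g'}$. Requirement $2e+1$ says that the $e$th clocked polynomial-time function does not reduce $K_g$ to $W_{g'}$. A requirement that holds has a witness string, which an exhaustive search finds after consulting finitely many values of $g'$.

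We define $g'$ together with a counter $\sigma$, starting from $g'(1)=1$ and $\sigma(1)=0$. Given their values up to $n$, run $n$ steps of the search for requirement $\sigma(n)$. Treat the table of $g'$ as an oracle, and give up if a value beyond $n$ is needed. Put $\sigma(n+1)=\sigma(n)+1$ if the search succeeds, and $\sigma(n+1)=\sigma(n)$ otherwise. Then put
\[
g'(n+1)=\begin{cases}g(n+1)&\text{if $\sigma(n+1)$ is even,}\\ g'(n)&\text{otherwise.}\end{cases}
\]
This function is admissible and is bounded by $g$. Suppose that $\sigma$ is eventually constant. If its final value is even, then $K_{g'}$ is a finite variation of $K_g$, and so is not in $\mathcal C$. If its final value is odd, then $g'$ is bounded, so $W_{g'}\in\mathcal C$ and $K_g\not\le W_{g'}$. Either way the current requirement holds, and the search eventually succeeds, a contradiction. So all requirements are met, and the claim follows.

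Starting from $g_0$, apply the claim repeatedly to obtain $g_1,g_2,\dots$, and let $\B_i$ be a digraph that satisfies \eqref{eq:sandwich} for $g_i$. For $i<j$ we have
\[
K_{g_i}\le\php(\B_i)\qquad\text{and}\qquad\php(\B_j)\le W_{g_j}\le W_{g_{i+1}},
\]
where the last reduction only has to test whether $k\le g_j(m)$. Hence $\php(\B_i)\not\le\php(\B_j)$. In particular, $\php(\B_j)$ is not \nexptime-hard for $j\ge1$. It is not in $\mathcal C$ either, because $K_{g_j}\notin\mathcal C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.3}\label{sec:three}

\begin{proof}
Let $T$ be the tiling system of the machine that erases its input $1^w$ and then runs $M$. Let $\B=\B_T$.

Suppose that $M$ does not halt. Then there are no rectangles, and $\kappa$ is constantly $1$. Let $\Gs$ and $\Gs'$ be digraphs that do not map to $\B$. Then $\Gamma(\Gs)$ and $\Gamma(\Gs')$ have components $\Cs$ and $\Cs'$ that do not map to $\J$. By Lemmas~\ref{lem:gamma}(ii) and~\ref{lem:core}(a), $\Cs\times\Cs'\not\to\J$. So $\Gs\times\Gs'\not\to\B$ by \eqref{eq:transfer}, and $\B$ is multiplicative. It follows by induction that a product maps to $\B$ exactly when one of its factors does, which puts $\php(\B)$ in NP. It is NP-hard by Lemma~\ref{lem:sandwich}(b) with $g(n)=1$.

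Suppose that $M$ halts. Then for every $w$ there is a rectangle of weight $w$ and size $O(w+1)$. So Lemma~\ref{lem:sandwich}(b) applies with $g(n)=n$, and $\php(\B)$ is \nexptime-complete. By the nondeterministic time hierarchy theorem~\cite{SFM78} it is not in NP, and therefore $\B$ is not multiplicative.
\end{proof}

\section{Application: CQ-fitting}

Let $\B$ be a digraph and $N$ a set of its vertices, thought of as negative examples. The \emph{CQ-fitting problem for $(\B,N)$} takes as input one or more positive examples $(\Gs_i,a_i)$, where $a_i$ is a vertex of the digraph $\Gs_i$. It asks whether there is a unary conjunctive query $q$ (equality atoms are allowed) with $a_i\in q(\Gs_i)$ for all $i$ and $q(\B)\cap N=\emptyset$. When the negative examples are part of the input, this problem is co\nexptime-complete, as is the closely related CQ-definability problem \cite{Willard10,CD15,CDFL23}. Fixing them can lower the complexity to any of the classes $\mathrm{co}\N_g$.

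\begin{theorem}
For every admissible $g$ there are a digraph $\B$ and a set $N$ of its vertices such that the CQ-fitting problem for $(\B,N)$ is $\mathrm{co}\N_g$-complete.
\end{theorem}

In particular, each of the classes $\mathrm{co}\ntime(2^{O(\log^d n)})$, for $d=1,2,\dots$, has a complete problem of this form. These classes are pairwise distinct by the nondeterministic time hierarchy theorem.

\begin{proof}
Take $T$, $\J$ and $\Gamma$ as in the proof of Theorem~\ref{thm:main}.1. We extend $\Gamma$ to an interpretation $\Gamma'$ on digraphs with an additional unary relation, whose elements we call roots. It applies $\Gamma$, keeps only the components that contain a root, and then forgets the roots. Like Stage~3, the new step commutes with products. Lemma~\ref{lem:adjoint}, applied to $\Gamma'$ and $\J$, gives a digraph $\B$ with a unary relation $N$.

Given positive examples, let $\mathbf a=(a_1,\dots,a_r)$. The canonical query of $(\prod_i\Gs_i,\mathbf a)$ selects every $a_i$, and it is contained in every conjunctive query that does so. Hence no fitting query exists if and only if some homomorphism $\prod_i\Gs_i\to\B$ sends $\mathbf a$ into $N$. By the choice of $(\B,N)$, this holds if and only if $\prod_i\Cs_i\to\J$, where $\Cs_i=\Gamma'(\Gs_i,\{a_i\})$.

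If some $\Cs_i$ is empty, the last condition is trivially true. Otherwise each $\Cs_i$ is a single component of $\Gamma(\Gs_i)$. Let $n$ be the size of the input. By Lemmas~\ref{lem:gamma}(ii) and~\ref{lem:core}(a), it suffices to guess at most $g(n)$ of the $\Cs_i$ and a homomorphism from their product to $\J$. So the complement of the fitting problem is in $\N_g$.

For hardness, use the digraphs $\Gs_i$ from the proof of Lemma~\ref{lem:sandwich}(b), with $a_i=s_0$. Then $\Cs_i=\A_i+\Z_n$. So the given instance belongs to $K_g$ if and only if no fitting query exists.
\end{proof}

\end{document}
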